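# Are Taxes Easier Than Network Design for Selfish Routing?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of taxing the edges of a single-commodity network to minimize the cost, latency plus tax, that selfish users bear at equilibrium. In a network with $n$ vertices, levying no taxes is within a factor $\lfloor n/2\rfloor$ of optimal. If the only permitted intervention is to delete edges, then no polynomial-time algorithm has a better guarantee unless $P=NP$. In 2003, Cole, Dodis, and Roughgarden asked whether the same barrier holds for arbitrary taxes.

We show that it does not, and that no barrier linear in $n$ takes its place.

- For piecewise linear latency functions given in binary, and every $1\le K\le n$, optimal taxes can be approximated within a factor $O(n/K)$ in time $n^{O(K^3)}N^{O(1)}$, where $N$ is the input size. In particular, the ratio $\epsilon n+O(1)$ is achievable in polynomial time for every fixed $\epsilon>0$.
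- For polynomial latency functions with nonnegative coefficients and arbitrary degree (written in unary), time $N^{O(K)}$ suffices.
- Under the Exponential Time Hypothesis, the ratio $n/K$ requires time $2^{\Omega(K)}$ when $K=K(n)$ is a mildly regular function growing faster than $\log n$. This holds for acyclic networks with polynomial latency functions. In that range, the exponent of the second algorithm is optimal up to a factor $O(\log N)$.

# 1 Introduction

### Selfish Routing and Taxes That Are Not Refunded

In Wardrop's model of traffic [22], a large population travels from a source $s$ to a sink $t$ in a directed network. The latency of an edge grows with its load, and each user takes a cheapest path given the choices of the others. The outcome is a *Nash flow*.

A network manager can influence this outcome by taxing edges. Cole, Dodis, and Roughgarden [8] studied the case in which the revenue is never returned, so that a user's *cost* is its latency plus the taxes it pays. Taxes can lower this cost for everyone. A large tax closes an edge, and Braess's Paradox [5] shows that closing an edge can help. In fact, taxes can reduce the cost by a factor $\lfloor n/2\rfloor$ in an $n$-vertex network, and by no more [8, 20].

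### Is Doing Nothing the Best We Can Do?

The bound above says that the *trivial algorithm*, which levies no taxes, has approximation ratio $\lfloor n/2\rfloor$. For *network design*, where every tax must be $0$ or $\infty$, Roughgarden [20] proved that the ratio $\lfloor n/2\rfloor-\epsilon$ is already NP-hard to achieve.

Cole, Dodis, and Roughgarden found evidence that taxes behave in the same way. With linear latency functions, the trivial algorithm is best possible for both problems unless $P=NP$. For general latency functions they stated a hardness factor of $n^{1-\epsilon}$, and asked whether it can be raised to $\lfloor n/2\rfloor-\epsilon$ [8, Theorem 6.4 and Question Q2]. We address the following questions.

1. Can a polynomial-time algorithm for taxes beat the trivial algorithm in the worst case?
2. If so, how does the running time depend on the desired improvement?

### Our Results

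All of our results concern single-commodity networks.

- **The trivial algorithm can be beaten by any constant factor in polynomial time.** We achieve the ratio $O(n/K)$ in time $n^{O(K^3)}N^{O(1)}$ (Theorem 3.1). We assume no convexity, only the encoding conditions of Definition 2.1. They hold for piecewise linear functions given in binary. The hard instances of [20] can be taken to be of this form, so Question Q2 has a negative answer unless $P=NP$.
- **For polynomial latency functions, time $N^{O(K)}$ suffices** (Theorem 3.2). The coefficients are nonnegative, and the degree is arbitrary but written in unary.
- **An exponential dependence on $K$ is necessary** under the Exponential Time Hypothesis (ETH), for superlogarithmic and mildly regular $K(n)$ (Theorem 7.1).

| Intervention | Latency functions | Ratio | Complexity |
|---|---|---|---|
| Edge removal | piecewise linear | $\lfloor n/2\rfloor-\epsilon$ | NP-hard [20] |
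| Taxes | piecewise linear | $\epsilon n+O(1)$ | polynomial for fixed $\epsilon$ |
| Taxes | piecewise linear | $O(n/\log^j n)$ | quasi-polynomial for fixed $j$ |
| Taxes | polynomial | $O(n/K)$ | $N^{O(K)}$ |
| Taxes | polynomial | $n/K$, with $K$ as in Theorem 7.1 | $2^{\Omega(K)}$ under ETH |

Table 1: The last four rows are proved in this paper.

The algorithm rests on three ideas. Place the vertices on a line according to their equilibrium distance from $s$.

First, a fixed-point argument shows that it is enough to tax edges leaving the sparse parts of this line. Crowded parts can be left alone, because their total length is small.

Second, the $O(K)$ vertices near a sparse point determine the entire cut at that point, however many edges cross it. This permits dynamic programming in an arbitrary graph.

Third, when the input contains exponentially large numbers, the dynamic program cannot record flows exactly. We prove a Helly-type statement that makes this unnecessary: if every $O(K)$ pieces of a proposed solution are jointly feasible, then a solution of comparable cost can be computed.

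### Related Work

The closest papers are [8] and [20]. To our knowledge, no polynomial-time ratio better than $\lfloor n/2\rfloor$ was known for taxes in general networks with piecewise linear latency functions.

Karakostas and Kolliopoulos [17] bound the cost, taxes included, of enforcing a minimum-latency flow. Christodoulou, Mehlhorn, and Pyrga [7] study load-dependent increases in latency on parallel links. Fotakis, Kaporis, and Spirakis [13] give network design algorithms for restricted instances, and Lin et al. [18] prove exponential inapproximability for network design with two commodities and the maximum-latency objective. Refunded taxes lead to different computational questions; see [14, 19].

Our problem is equivalent to minimizing the longest path whose edges all carry flow. The use of longest paths to set tolls goes back to Dial [11]. Minimizing the longest path in a chosen path decomposition is a different problem [10], and Basu et al. [2] compare the two notions.

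Several of our tools have precedents. Brouwer's theorem was used in [9] to show that optimal taxes exist for heterogeneous users. Saxe's bandwidth algorithm [21] recovers a prefix of a vertex ordering from its small boundary. Trade-offs between running time and approximation ratio, of the form obtained here, are known for independent set and other problems [4, 6].

### Organization

Section 2 gives definitions. Section 3 states the algorithmic results and reduces them to a problem on capacitated networks. Section 4 proves the structure theorem. Section 5 gives the dynamic program for small capacities, and Section 6 extends it to arbitrary ones. Section 7 proves the lower bound.

# 2 Preliminaries

## 2.1 The Model

An *instance* $(G,r,\ell)$ consists of a directed multigraph $G=(V,E)$ with $n$ vertices and $m$ edges, a source $s$, a sink $t$ reachable from $s$, a traffic rate $r>0$, and nonnegative, continuous, nondecreasing latency functions $\ell_e$. A *feasible flow* $f$ routes $r$ units on simple $s$-$t$ paths, and $f_e$ is the load of edge $e$.

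Given taxes $\tau\ge0$, a feasible flow is a *Nash flow* if it uses only shortest paths with respect to $\ell_e(f_e)+\tau_e$. Nash flows are the minimizers of the convex function $\sum_e\int_0^{f_e}(\ell_e(x)+\tau_e)\,dx$, and they all have the same shortest-path length $c(\tau)$ [3]. The total cost is $r\cdot c(\tau)$. Let $\mathrm{OPT}=\inf_{\tau\ge0}c(\tau)$. An algorithm has *ratio* $\rho$ if it returns taxes with $c(\tau)\le\rho\cdot\mathrm{OPT}$.

**Definition 2.1** An instance has *size* $N$ if $n$, $m$, and the bit length of $r$ are at most $N$, and:

- (E1) each $\ell_e$ can be evaluated exactly at a rational point, in time polynomial in $N$ and the bit length of the point;
- (E2) each $\ell_e$ is $2^N$-Lipschitz on $[0,r]$;
- (E3) $2^{-N}\le\mathrm{OPT}\le2^N$.

We have two encodings in mind. A *piecewise linear* function is given by its rational breakpoints. A *polynomial* is given by the full list of its nonnegative rational coefficients. In both cases, instances with $\mathrm{OPT}=0$ can be recognized in polynomial time and need no taxes, and all other instances have size polynomial in their length (see Appendix A).

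## 2.2 Taxes and Depth

For a function $d$ on $V$ and an edge $e=(v,w)$, write $\Delta_e d=d(w)-d(v)$. Write $x^+=\max\{x,0\}$. The *depth* of an acyclic flow is the largest latency of an $s$-$t$ path all of whose edges carry flow.

**Proposition 2.2**

(a) *If $f$ is a Nash flow for $\tau$, then some $d:V\to[0,c(\tau)]$ satisfies $\Delta_e d\ge\ell_e(f_e)$ whenever $f_e>0$.*

(b) *From a feasible acyclic flow $f$ of depth $B$, one can compute taxes $\tau$ with $c(\tau)=B$.*

*Proof:* For (a), take the distances from $s$ with respect to latency plus tax, truncated at $c(\tau)$.

For (b), let $d(v)$ be the largest latency of a path of flow-carrying edges from $s$ to $v$, or $0$ if there is none. Set $\tau_e=(\Delta_e d-\ell_e(f_e))^+$. Every edge now costs at least $\Delta_e d$, with equality if it carries flow. So $f$ is a Nash flow with common cost $d(t)=B$. ■

## 2.3 Capacitated Networks

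A *grid network* is a directed multigraph on $n$ vertices with a source $s$, a sink $t$, and an integer rate $R$. Each edge has an integer capacity $1\le u_e\le R$ and a length $b_e\in[0,1]$ that is a multiple of $1/n$.

Here a flow is *feasible* if it obeys the capacities and satisfies conservation, with supply $R$ at $s$ and demand $R$ at $t$. It may contain cycles. Depth is measured with the lengths $b$. A function $d$ *supports* $f$ if $\Delta_e d\ge b_e$ whenever $f_e>0$. Canceling the cycles of such a flow leaves a flow of depth at most $d(t)-d(s)$.

An edge $e=(v,w)$ has a *forward arc* $(v,w)$, which is *residual* for $f$ if $f_e<u_e$, and a *backward arc* $(w,v)$, which is residual if $f_e>0$. We extend a weight vector $\omega$ to arcs by setting $\omega_a=\omega_e$ on the forward arc and $\omega_a=-\omega_e$ on the backward arc. Lengths are extended in the same way.

The *arcs of $g-f$* are the forward arcs of edges with $g_e>f_e$ and the backward arcs of edges with $g_e<f_e$. Each is residual for $f$, and its reverse is residual for $g$.

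We use two classical facts about networks with integer capacities.

**Proposition 2.3** ([1]) *A feasible flow has minimum $\omega$-weight if and only if there is a* potential *$\pi$ with $\Delta_a\pi\le\omega_a$ on all of its residual arcs. The set of such potentials is the same for all minimum-weight flows. If a feasible flow exists, then some minimum-weight flow is integral.*

**Proposition 2.4** ([15]) *Suppose each edge has a lower bound and an upper bound that is at least as large. A flow within these bounds with net inflow $\chi(v)$ at each vertex $v$ exists if and only if $\chi(V)=0$ and, for every vertex set $T$, the sum $\chi(T)$ is at most the total upper bound entering $T$ minus the total lower bound leaving $T$.*

# 3 Can We Beat the Trivial Algorithm?

Our main result is the following.

**Theorem 3.1** *Given a single-commodity instance of size $N$ and an integer $1\le K\le n$, one can compute taxes with $c(\tau)\le176\,(n/K)\cdot\mathrm{OPT}$ in time $n^{O(K^3)}N^{O(1)}$.*

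Taking $K=\min\{n,\lceil176/\epsilon\rceil\}$ gives the ratio $\max\{\epsilon n,176\}$ in polynomial time.

**Theorem 3.2** *For polynomial latency functions, encoded as in Section 2.1, the same guarantee can be obtained in time $N^{O(K)}$.*

Call a grid network *shallow* if it has a feasible flow $f^*$ that is supported by a function $d^*:V\to[0,1]$. The next lemma is a routine discretization, proved in Appendix A.

**Lemma 3.3** *Given an instance of size $N$ and a rational $\lambda>0$, one can construct in polynomial time a grid network on the same vertices such that:*

(a) *if $\lambda>\mathrm{OPT}$, the network is shallow;*

(b) *a feasible acyclic flow of depth $B$ in the network yields, in polynomial time, one of depth at most $2\lambda(B+2)$ in the instance.*

*For polynomial latency functions one can take $R\le N^{O(1)}$.*

From now on, fix $K$ and put
$$\Lambda=\lceil13n/K\rceil+7.$$

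**Theorem 3.4** *In a shallow grid network of bit length $I$, a feasible acyclic flow of depth at most $2\Lambda$ can be found*

(a) *in time $(IR)^{O(K)}$, and also*

(b) *in time $n^{O(K^3)}I^{O(1)}$.*

*Proof of Theorems 3.1 and 3.2:* Try every power of two $\lambda$ between $2^{-N}$ and $2^{N+1}$. For each, apply Lemma 3.3 and run the appropriate algorithm of Theorem 3.4, discarding runs that fail. Keep the flow of least depth in the original instance, and apply Proposition 2.2(b).

One of the values satisfies $\mathrm{OPT}<\lambda\le2\,\mathrm{OPT}$. Since $\Lambda+1\le22n/K$, the resulting cost is at most
$$2\lambda(2\Lambda+2)\le176\,(n/K)\cdot\mathrm{OPT}.\qquad■$$

Sections 4–6 prove Theorem 3.4. Throughout them we work in a fixed shallow grid network.

# 4 Where Are Taxes Needed?

## 4.1 The Structure Theorem

A *labeling* is a function $d:V\to\frac1n\mathbb Z$. It gives each edge one of three *types*:

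- *closed*, if $\Delta_e d<b_e$;
- *flexible*, if $b_e\le\Delta_e d\le1$;
- *full*, if $\Delta_e d>1$.

A flow *fits* $d$ on a set of edges if, within that set, closed edges are empty and full edges are saturated. If $f$ fits $d$ on all edges, then $d$ supports $f$, and every residual arc has $\Delta_a d\le1$.

A *level* is an integer $y$ with $-3\le y\le\Lambda-3$. Its *window* is
$$W(y)=\{v:|d(v)-y|\le2\}.$$
The level is *narrow* if $|W(y)|\le2K$. A vertex is *interior* if it lies in the window of no narrow level.

The next theorem gives a flow of small depth that behaves like an untaxed equilibrium at all interior vertices.

**Theorem 4.1** *There are an integral feasible flow $f$ and a labeling $d$ with values in $[0,13n/K+1]$ such that:*

(a) *$f$ fits $d$ on all edges;*

(b) *every residual arc $a$ with an interior endpoint has $\Delta_a d\le b_a$;*

(c) *from every vertex there is a residual path to a vertex with label $0$, on which every arc has $|\Delta_a d|\le1$ and every arc with an interior endpoint has $\Delta_a d=b_a$.*

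## 4.2 Proof of Theorem 4.1

Let $f^*$ and $d^*$ witness that the network is shallow. Set
$$\omega^*_e=\max\{b_e,\Delta_e d^*\}\in[0,1].$$
We think of $\omega_e^*-b_e$ as the ideal tax on $e$. Since $d^*$ supports $f^*$,
$$\Delta_a d^*\le\omega^*_a\quad\text{for every residual arc }a\text{ of }f^*.\tag{1}$$

**Least potentials.** Let $\omega$ lie in the box $\prod_e[b_e,\omega^*_e]$, and let $f$ be a minimum-weight flow for $\omega$. Define $\pi_\omega(v)$ as the maximum of $-\omega(Q)$ over all simple residual paths $Q$ that start at $v$, including the empty path.

There are no negative residual cycles, so $\pi_\omega$ is the least nonnegative potential in the sense of Proposition 2.3. It therefore does not depend on the choice of $f$. A maximizing path ends at a vertex of potential $0$, and all of its arcs are *tight*, meaning that $\Delta_a\pi_\omega=\omega_a$.

The map $\omega\mapsto\pi_\omega$ is continuous. Indeed, each of the finitely many integral feasible flows is optimal on a closed set of weight vectors. These sets cover the box, and on each of them $\pi_\omega(v)$ is a maximum of finitely many linear functions.

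**The fixed point.** We levy the ideal tax where vertices are sparse and no tax where they are crowded. Define
$$D_\omega(v)=\sum_{w\in V}\min\bigl\{1,\ (4-|\pi_\omega(w)-\pi_\omega(v)|)^+\bigr\},\qquad \xi_\omega(v)=\min\bigl\{1,\ (2-D_\omega(v)/K)^+\bigr\}.$$
Both depend continuously on $\omega$. By Brouwer's theorem, some $\omega$ in the box satisfies
$$\omega_e=b_e+\xi_\omega(v)\,(\omega^*_e-b_e)\quad\text{for every edge }e=(v,w).$$
Fix this $\omega$, drop the subscripts, and let $f$ be an integral minimum-weight flow. Let $\Pi=\max_v\pi(v)$ and $h=\pi-d^*$.

**Claim.** *For each $y$ with $0\le y<\Pi-1$, some vertex $v$ has $|h(v)-y|\le2$ and $\xi(v)<1$.*

Suppose not, and let $T=\{v:h(v)\le y\}$. An arc between $T$ and its complement with $|\Delta_a h|\le2$ has both ends within $2$ of $y$ under $h$. Such an arc therefore has $\omega_a=\omega_a^*$.

Suppose an arc $a$ of $f^*-f$ leaves $T$. It is residual for $f$, so $\Delta_a\pi\le1$ and hence $0<\Delta_a h\le2$. Applying (1) to its reverse gives
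$$\Delta_a\pi\le\omega_a=\omega_a^*\le\Delta_a d^*,$$
which contradicts $\Delta_a h>0$. So no arc of the circulation $f^*-f$ leaves $T$, and consequently none enters $T$. Thus $f$ and $f^*$ agree on all edges between $T$ and its complement.

A vertex of potential $\Pi$ lies outside $T$, while all vertices of potential $0$ lie in $T$. Hence some tight residual arc $a$ of $f$ enters $T$. It has $-2\le\Delta_a h<0$, and it is also residual for $f^*$. Now (1) gives $\Delta_a d^*\le\omega^*_a=\omega_a=\Delta_a\pi$, a contradiction. This proves the claim.

**The range of $\pi$.** The vertex in the claim has $\pi(v)\in[y-2,y+3]$ and $D(v)>K$. So more than $K$ vertices have potential in the open interval $(y-6,y+7)$. Applying this to $y=0,13,26,\dots$ gives $\Pi\le13n/K+1$.

**Rounding.** Let $d=\lfloor n\pi\rfloor/n$. If $\beta$ is a multiple of $1/n$, each of the inequalities $\Delta_a\pi\le\beta$ and $\Delta_a\pi\ge\beta$ implies the same inequality for $d$.

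If $f_e>0$ then $\Delta_e\pi\ge\omega_e\ge b_e$. If $f_e<u_e$ then $\Delta_e\pi\le\omega_e\le1$. This proves (a).

Call an edge *taxed* if $\omega_e>b_e$. Its tail $v$ has $D(v)<2K$, so fewer than $2K$ vertices have potential within $3$ of $\pi(v)$. The level nearest to $d(v)$ is therefore narrow. It follows that a taxed edge with an interior endpoint has $|\Delta_e d|>3/2$.

A residual arc of such an edge has $\Delta_a d\le1$, and so $\Delta_a d<-3/2<b_a$. A residual arc of an untaxed edge has $\Delta_a\pi\le b_a$. This proves (b).

For (c), use the path of tight arcs that defines $\pi(v)$. Its arcs have $|\Delta_a d|\le1$. Those with an interior endpoint are therefore untaxed, and satisfy $\Delta_a d=b_a$. ■

# 5 Finding a Good Labeling

The algorithm cannot compute the fixed point, since it does not know $d^*$. Instead, it lists candidates for the pieces of the labeling $d$ and then assembles them.

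## 5.1 A Catalog of Pieces

For levels $y\le y'$, the *truncation* of a labeling to $(y,y')$ replaces values below $y-2$ by $-\infty$ and values above $y'+2$ by $+\infty$.

A *slab* consists of two levels $y<y'$ and the truncation to $(y,y')$ of some labeling in which both levels are narrow. Its lower and upper *gates* are its further truncations to $(y,y)$ and $(y',y')$, each recorded with its level. A gate has at most $2K$ finite values, but a slab may have many.

**Lemma 5.1** *In time $n^{O(K)}I^{O(1)}$ one can compute a* catalog *of $n^{O(K)}$ slabs that contains the truncation of the labeling $d$ of Theorem 4.1 to every pair of consecutive narrow levels.*

*Proof:* Guess the two levels $y<y'$, their windows, and the labels in these windows. There are $n^{O(K)}$ guesses. We show how to recover the slab from the correct guess. Guesses for which the procedure does not produce a slab are discarded.

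*Step 1: recovering the cuts.* We compute $S=\{v:d(v)\le y\}$; the level $y'$ is treated in the same way. If $y<0$, then $S=\emptyset$. Otherwise consider
$$\kappa(T)=\sum_{e\text{ leaving }T}u_e-R\cdot\mathbf 1[s\in T]+R\cdot\mathbf 1[t\in T].$$
For any feasible flow, and in particular for $f$, this is the total residual capacity of the arcs leaving $T$. We minimize $\kappa$ over the sets $T$ that agree with $S$ on $W(y)$.

A residual arc that leaves $S$ has $\Delta_a d\le1$, so both of its ends lie in $W(y)$. It therefore leaves every admissible $T$. Hence $S$ is a minimizer, and no other residual arc leaves any minimizer.

Suppose a minimizer $T$ contains a vertex $v\notin S$. The path from $v$ in Theorem 4.1(c) visits $W(y)\setminus S$ before it enters $S$. Since $W(y)\setminus S$ is disjoint from $T$, the path leaves $T$ by an arc whose tail is outside $S$. This is a contradiction. So $S$ is the largest minimizer, and one minimum cut computation finds it.

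*Step 2: recovering the interior labels.* We now know the set $Z=\{v:y+2<d(v)<y'-2\}$, all of whose vertices are interior. Let $\psi=\min\{y',\max\{y,d\}\}$. We know $\psi$ outside $Z$.

Let $E_Z$ be the set of edges with an endpoint in $Z$. Among the functions $x$ that equal $\psi$ outside $Z$ and are nonnegative on $Z$, minimize
$$\sum_{e\in E_Z}u_e(\Delta_e x-b_e)^+-R\,(x(t)-x(s)).$$
Since $R\,(x(t)-x(s))=\sum_ef_e\Delta_ex$, this objective differs by a constant from
$$\sum_{e\in E_Z}\bigl[u_e(\Delta_ex-b_e)^+-f_e(\Delta_ex-b_e)\bigr].$$
Each bracket is nonnegative. All of them vanish exactly when
$$\Delta_ax\le b_a\quad\text{for every residual arc }a\text{ with an endpoint in }Z.\tag{2}$$

The function $\psi$ satisfies (2). To see this, note that on each such arc either $\Delta_a\psi=\Delta_ad$, or both have the same sign and absolute value greater than $2$. Theorem 4.1(b) gives (2) in both cases. Hence every minimizer $x$ satisfies (2).

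Now take $v\in Z$. Follow the path of Theorem 4.1(c) until it ends or first leaves $Z$, say at $w$. If $w\in Z$, then $x(w)\ge0=d(w)$. Otherwise $x(w)=\psi(w)=d(w)$, because the last step changes the label by at most $1$. Summing (2) along the path gives $x(w)-x(v)\le d(w)-d(v)$, so $x(v)\ge d(v)$.

Thus $\psi$ is the pointwise least minimizer, and linear programming finds it. Together with the windows and the cuts, it determines the slab. ■

## 5.2 Assembling the Pieces

A *chain* is a sequence of catalog slabs with levels $-3=y_0<y_1<\dots<y_q=\Lambda-3$ in which consecutive slabs share a gate, the first gate is identically $+\infty$, and the last gate is identically $-\infty$. By Lemma 5.1, the labeling of Theorem 4.1 gives a chain.

Conversely, the slabs of any chain are the truncations of a single labeling, which we again denote by $d$. Give each vertex its value in the first slab where that value is not $+\infty$. This value is finite. Because consecutive gates agree, later slabs repeat it until it is truncated to $-\infty$. All labels lie between $y_0$ and $y_q$.

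For a chain, write
$$S_i=\{v:d(v)\le y_i\},\qquad X_i=S_i\setminus S_{i-1},\qquad W_i=W(y_i).$$
An edge *crosses* gate $i$ if exactly one of its ends is in $S_i$. An edge, or any pair of vertices, *meets* slab $i$ unless both ends are in $S_{i-1}$ or both are outside $S_i$.

A slab determines the types of all edges that meet it. Indeed, either both labels are visible in the slab, or they differ by more than $2$ in a known direction. Likewise, a gate determines the types of the edges that cross it.

A flexible edge that crosses gate $i$ goes from $X_i$ to the set
$$U_i=\{v:y_i<d(v)\le y_i+1\}\subseteq W_i\cap X_{i+1}.$$
The *profile* of a flow at gate $i$ is the vector in $\mathbb R^{U_i}$ that records the inflow to each vertex on these edges. It has at most $2K$ coordinates.

We need two local notions of flow. Both are required to obey the capacities.

- A *partial flow up to gate $i$* is defined on the edges with an end in $S_i$. It satisfies conservation on $S_i$, and fits $d$ on the edges crossing gate $i$.
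- Slab $i$ *links* a profile $\theta$ to a profile $\theta'$ if some assignment to the edges meeting it fits $d$, satisfies conservation on $X_i$, and has profiles $\theta$ and $\theta'$ at the two gates.

The first notion depends only on the gate, and the second only on the slab. Both are systems of linear constraints.

**Lemma 5.2** *Let $g$ be a partial flow up to gate $i-1$ with profile $\theta$, and suppose slab $i$ links $\theta$ to $\theta'$. Then $g$ extends to a partial flow up to gate $i$ that has profile $\theta'$ and fits $d$ on all edges meeting slab $i$.*

*Proof:* Use the linking assignment wherever $g$ is undefined. The two assignments overlap only on the edges crossing gate $i-1$. They agree on the closed and full ones, and they deliver the same amount to each vertex on the flexible ones. So conservation holds on $X_i$. Flexible edges crossing gate $i$ have their tails in $X_i$, so the new profile is $\theta'$. ■

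*Proof of Theorem 3.4(a):* Form a directed graph whose nodes are pairs consisting of a gate of the catalog and an integral profile with entries between $0$ and $\sum_eu_e$. Join two nodes when a catalog slab has these gates and links these profiles. The graph has $(IR)^{O(K)}$ nodes.

By Theorem 4.1 and Lemma 5.1, it contains a path from the first gate to the last. By Lemma 5.2, any such path yields a feasible flow that fits the labeling of its chain. After cycles are canceled, this flow has depth at most $\Lambda$. ■

# 6 What If the Capacities Are Large?

## 6.1 Overview

When $R$ is exponentially large, there are too many profiles to list. We cannot simply round them, since an arbitrarily small flow on a closed edge can create a long path. We therefore ask the dynamic program for less.

Call a chain *locally feasible* if, for every set $F$ of at most $17K$ of its slabs, some feasible flow fits its labeling on all edges that meet a slab in $F$. The flow may depend on $F$. Theorem 3.4(b) follows from the next two lemmas.

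**Lemma 6.1** *A locally feasible chain can be found in time $n^{O(K^3)}I^{O(1)}$.*

**Lemma 6.2** *Given a locally feasible chain, a feasible acyclic flow of depth at most $2\Lambda$ can be found in polynomial time.*

## 6.2 Proof of Lemma 6.1

A *test* is a set of at most $17K$ catalog slabs. There are $n^{O(K^2)}$ tests.

Fix a gate, with its sets $S$ and $U$. A profile *passes* a test if it is the profile of a partial flow up to this gate that, wherever it is defined, fits the types prescribed by all slabs of the test.

The set of passing profiles is either empty or of the form
$$\{\theta:\ \theta(Y)\le z_Y\text{ for all }Y\subseteq U,\ \ \theta(U)=z_U\}.\tag{3}$$
To see this, absorb the closed and full crossing edges into the supplies. What remains is a flow problem on $S\cup U$ with lower and upper bounds, in which $\theta$ gives the demands on $U$. Proposition 2.4 yields (3). We may take $z_Y$ to be the maximum of $\theta(Y)$ over the passing profiles, which we compute by linear programming.

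Over all tests, this gives $n^{O(K^2)}$ hyperplanes $\theta(Y)=z_Y$ in dimension at most $2K$. Put two profiles in the same *cell* if they compare in the same way ($<$, $=$, or $>$) with every one of these hyperplanes. Profiles in one cell pass exactly the same tests.

An arrangement of $H\ge2$ hyperplanes in dimension $k$ has $H^{O(k)}$ cells [12], so each gate has $n^{O(K^3)}$ cells. We list them by inserting the hyperplanes one at a time and testing nonemptiness by linear programming.

Now form a directed graph whose nodes are pairs consisting of a gate and one of its cells. Join two nodes when a catalog slab has these gates and links some profile in the first cell to some profile in the second. This is again a linear feasibility problem, with some strict inequalities. The flow of Theorem 4.1 gives a path from the first gate to the last. Find any such path.

We claim that its chain is locally feasible. Fix a set $F$ of at most $17K$ of its slabs, and let $F_i$ consist of those with index at most $i$. We show by induction that every profile in the $i$th cell of the path passes $F_i$. This is trivial for $i=0$.

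For $i\ge1$, slab $i$ links some $\theta$ in cell $i-1$ to some $\theta'$ in cell $i$. By induction, $\theta$ passes $F_{i-1}$. Extend the witnessing partial flow by Lemma 5.2. Every edge that meets an earlier slab has an end in $S_{i-1}$ and keeps its value, so $\theta'$ passes $F_i$. Hence so does the whole of cell $i$.

Since $S_q=V$, the case $i=q$ gives the required feasible flow. ■

## 6.3 A Barrier Lemma

Fix a chain with labeling $d$, and let $\pi$ be any real function on $V$. We identify slabs with their indices. For a set $F$ of slabs, call a pair $(v,w)$ an *$F$-step* if:

- (S1) $\pi(w)-\pi(v)\le1$; and
- (S2) if the pair meets a slab in $F$, then $\pi(w)-\pi(v)\le d(w)-d(v)$ and $d(w)-d(v)\ge-1$.

The next lemma says that a few well-chosen slabs prevent a walk from climbing far in $\pi$.

**Lemma 6.3** *If $\pi(s)=0$ and $\pi(t)=2\Lambda$, then there is a set $F$ of at most $17K$ slabs such that no sequence of $F$-steps leads from $s$ to $t$.*

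*Proof:* We construct many candidate barriers and choose a cheap one by averaging.

Let $\alpha_i=y_i-y_{i-1}\ge1$, so that $\sum_i\alpha_i=\Lambda$. Let $M_i$ be the set of integers in $[0,2\Lambda-1]$ that are

- within distance $1$ of $\pi(v)$ for some $v\in X_i\cup W_{i-1}$, or
- within distance $\alpha_i+1$ of $\pi(v)$ for some $v\in W_i$.

Then
$$|M_i|\le3|X_i|+6K+2K(2\alpha_i+3)\le3|X_i|+16K\alpha_i.$$

*Choosing $F$.* Start a *ray* at each integer height $H_0\in[0,2\Lambda-1]$, and move it through the slabs as follows. If $H_{i-1}\notin M_i$, then $H_i=H_{i-1}$. Otherwise the ray *hits* slab $i$, and $H_i$ is the element of $M_i$ that comes $\alpha_i$ places after $H_{i-1}$ in increasing order. If there is no such element, the ray is discarded.

Each of these moves is injective, so the rays always have distinct heights. At most $\alpha_i$ rays are discarded at slab $i$, so at least $\Lambda$ survive. The total number of hits is at most $\sum_i|M_i|\le3n+16K\Lambda$. Some surviving ray therefore hits at most $3n/\Lambda+16K\le17K$ slabs. Fix this ray, and let $F$ be the set of slabs it hits.

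*The barrier.* For $v\in X_i$, define
$$\varphi(v)=\begin{cases}H_{i-1}+d(v)-y_{i-1}&\text{if }i\in F,\\ H_{i-1}&\text{if }i\notin F.\end{cases}$$
If $i\in F$ then $H_i\ge H_{i-1}+\alpha_i$. So $H_{i-1}\le\varphi(v)\le H_i$ in both cases, and $\varphi$ is a nondecreasing function of $d$. The definition of $M_i$ gives:
$$\text{if }v\in X_i\text{ and }|\pi(v)-\varphi(v)|\le1,\text{ then }i\in F.\tag{4}$$

The set $T=\{v:\pi(v)\le\varphi(v)\}$ contains $s$ and not $t$. Suppose that $(v,w)$ is an $F$-step with $v\in T$ and $w\notin T$. Let $v\in X_i$ and $w\in X_j$.

*Case 1: $d(v)\le d(w)$.* Then
$$\pi(v)\le\varphi(v)\le\varphi(w)<\pi(w)\le\pi(v)+1.$$
By (4), both $i$ and $j$ are in $F$. So (S2) applies, and
$$\varphi(w)-\varphi(v)<\min\{1,\ d(w)-d(v)\}.\tag{5}$$
If $j\le i+1$, the definition of $\varphi$ gives $\varphi(w)-\varphi(v)\ge d(w)-d(v)$, contradicting (5).

If $j\ge i+2$, then
$$\varphi(v)+y_i-d(v)\le H_i\le\varphi(w)<\pi(v)+1\le\varphi(v)+1.$$
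So $v\in W_i$, and $H_i$ is within $1$ of $\pi(v)$. The ray therefore hits slab $i+1$. This gives $\varphi(w)\ge H_{i+1}\ge H_i+1\ge\varphi(v)+1$, again contradicting (5).

*Case 2: $d(v)>d(w)$.* The pair meets exactly the slabs $j,\dots,i$. If none of them is in $F$, then $\varphi(v)=\varphi(w)$ and $\varphi(w)<\pi(w)\le\varphi(w)+1$, contradicting (4).

So (S2) applies. It gives $d(v)-d(w)\le1$, whence $j\ge i-1$, and
$$\varphi(w)<\pi(w)\le\varphi(v)-(d(v)-d(w)).\tag{6}$$
Within a slab, $\varphi$ has slope at most $1$ as a function of $d$. Thus (6) forces $j=i-1$ and a jump of $\varphi$ at $y_j$. In other words, $j\in F$ and $H_j-H_{j-1}\ge\alpha_j+1$.

Moreover $w\in W_j$. Since $\varphi(v)\le H_j+d(v)-y_j$, inequality (6) gives $H_{j-1}<\pi(w)\le H_j$. So $[H_{j-1},H_j]$ contains an interval of length $\alpha_j+1$ that has integer endpoints and contains $\pi(w)$. All $\alpha_j+2$ integers in that interval belong to $M_j$. But by the rule for rays, $[H_{j-1},H_j]$ contains exactly $\alpha_j+1$ elements of $M_j$.

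Both cases are impossible, so no $F$-step leaves $T$. ■

## 6.4 Proof of Lemma 6.2

Give each edge the weight $\omega_e=\min\{1,\max\{b_e,\Delta_ed\}\}$. Add a *bypass* edge from $s$ to $t$ with weight $2\Lambda$ and capacity $R+1$. Compute a minimum-weight flow $f$ and a potential $\pi$ with $\pi(s)=0$. The bypass is not saturated, so $\pi(t)\le2\Lambda$.

If the bypass is empty, then $f$ is feasible in the grid network. Since $\omega\ge b$, the function $\pi$ supports $f$, and canceling cycles finishes the proof.

Suppose instead that the bypass carries flow, so that $\pi(t)=2\Lambda$. Take $F$ from Lemma 6.3. By local feasibility, some feasible flow $g$ fits $d$ on all edges that meet a slab in $F$. On the original edges, $g-f$ sends a positive amount from $s$ to $t$. Its arcs therefore contain an $s$-$t$ path.

Each arc $a$ of this path is residual for $f$, so $\Delta_a\pi\le\omega_a\le1$. Suppose its edge $e$ meets a slab in $F$.

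- If $a$ is forward, then $g_e>0$, so $e$ is not closed and $\omega_e\le\Delta_ed$.
- If $a$ is backward, then $g_e<u_e$, so $e$ is not full and $\omega_e\ge\Delta_ed$.

In both cases $\Delta_ad\ge\omega_a\ge\max\{\Delta_a\pi,-1\}$. So the path consists of $F$-steps, contradicting Lemma 6.3. ■

This completes the proof of Theorem 3.4, and hence of Theorems 3.1 and 3.2.

# 7 Is Exponential Time Necessary?

By the sparsification lemma [16], ETH implies that, for some $\delta_0>0$, the satisfiability of 3-CNF formulas with $\mu$ variables and $\nu$ clauses cannot be decided in time $O(2^{\delta_0(\mu+\nu)})$.

**Theorem 7.1** *Assume ETH. There is a constant $\delta>0$ with the following property. Let $K(n)\le n$ be a nondecreasing, polynomial-time computable, positive integer function with $K(n+1)\le2K(n)$ and $K(n)/\log n\to\infty$. Then no algorithm for optimal taxes has ratio $n/K(n)$ and running time $2^{\delta K(n)}N^{O(1)}$, even on acyclic networks with polynomial latency functions.*

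*Proof:* Given a formula, put $M=3\mu+\nu+3$, and let $n$ be least with $K(n)\ge8M$. Then $n\ge8M$. As $M$ grows, we have $K(n)\le16M$ and $n=2^{o(M)}$. Let
$$J=\lfloor(n-3)/M\rfloor\ge\frac n{2M},\qquad r=J\mu+\nu.$$

*The network.* There are $J$ stages of $M$ vertices each. Stage $j$ has vertices $A_j,B_j,C_j$, and its own vertex for each variable, each literal, and each clause. We add $s$, $t$, and $A_{J+1}$, and pad to $n$ vertices with isolated ones. The following edges have a nominal capacity $u_e$ and a base latency $b_e$. Here $j$ ranges over $1,\dots,J$ unless stated otherwise.

| Edge | $u_e$ | $b_e$ |
|---|---|---|
| $s\to A_1$ | $\mu+\nu$ | $0$ |
| $s\to A_j$, for $2\le j\le J$ | $\mu$ | $0$ |
| $A_j\to$ each variable of stage $j$ | $1$ | $1$ |
| $A_j\to B_j$ | $\nu$ | $0$ |
| each clause of stage $j\to A_{j+1}$ | $1$ | $0$ |
| $C_j\to t$ | $\mu$ | $0$ |
| $A_{J+1}\to t$ | $\nu$ | $0$ |

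Such an edge has latency function $b_e+\frac1n(x/u_e)^p$, where $p=2r\lceil\log_2n\rceil$.

Each stage $j$ also has edges of latency $0$ from each variable to its two literals, from $B_j$ to each literal, from each literal to the clauses containing it, and from each literal to $C_j$. The network is acyclic and its size is polynomial in $n$.

*If the formula is satisfiable, then $\mathrm{OPT}\le2$.* Fix a satisfying assignment, and load each edge of the table to its nominal capacity. In every stage $j$, send the unit entering a variable through its false literal to $C_j$. Send one unit from $B_j$ to each clause through a true literal.

A path of flow-carrying edges that visits a variable must continue to $C_j$ and then to $t$. So it has base latency at most $1$, and total latency at most $2$. Now apply Proposition 2.2(b).

*If the formula is unsatisfiable, then $\mathrm{OPT}\ge J$.* Suppose $c(\tau)<J$. Let $f$ be a Nash flow, and take $d$ from Proposition 2.2(a). Every used edge has latency less than $n$, while $(1+1/r)^p\ge n^2$. Hence $f_e<(1+1/r)u_e$ on every edge of the table.

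Fix $j$ and consider two $s$-$t$ cuts. The source side of the first consists of $s$, the stages before $j$, and $A_j$. The source side of the second consists of $s$ and the stages up to $j$. Only edges of the table leave these sets, and their nominal capacities sum to exactly $r$ in each case.

Since $(r-1)(1+1/r)<r$, each edge of capacity $1$ in these cuts carries flow. Thus every variable of stage $j$ receives flow from $A_j$, and every clause sends flow to $A_{j+1}$.

Each variable therefore has a literal whose $d$-value is at least $d(A_j)+1$. Choose one such literal for each variable and make it false. Some clause is now false. It receives flow from one of its literals, so $d(A_{j+1})\ge d(A_j)+1$. Summing over $j$ gives $c(\tau)\ge J$, a contradiction.

*Deciding the formula.* An algorithm with ratio $n/K(n)$ returns taxes of cost at most $n/(4M)$ if the formula is satisfiable. Otherwise all taxes cost at least $n/(2M)$. These bounds differ by at least $2$.

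We can estimate $c(\tau)$ to within $1/2$ in polynomial time by applying the ellipsoid method to the convex program of Section 2.1. Indeed, if the latency functions are $L$-Lipschitz, then a flow within $\eta$ of the minimum has all edge latencies within $\sqrt{2L\eta}$ of their equilibrium values.

This decides satisfiability in time $2^{16\delta M+o(M)}$, which contradicts ETH when $\delta$ is small enough. ■

# 8 Directions for Further Research

Our results leave three questions open.

- (Q1) Is a ratio of $o(n)$ achievable in polynomial time? Theorem 3.1 gives $\epsilon n+O(1)$ for every fixed $\epsilon$, while Theorem 7.1 leaves room for $O(n/\log n)$.
- (Q2) Can the exponent $K^3$ in Theorem 3.1 be reduced to $K$, as it can for polynomial latency functions?
- (Q3) Is there an analogous algorithm for several commodities? Our proofs depend on a single potential that orders all of the vertices.

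# A Encoding and Discretization

*The two encodings.* Conditions (E1) and (E2) are clear for piecewise linear and polynomial functions, and $\mathrm{OPT}\le\sum_e\ell_e(r)$.

For the lower bound in (E3), let $z_e$ be the largest load in $[0,r]$ at which $\ell_e$ vanishes, or $0$ if there is none. If the capacities $z$ admit a flow of rate $r$, then it is an untaxed Nash flow of cost $0$. Otherwise some cut falls short of $r$ by an amount $\eta>0$ of polynomial bit length. Every feasible flow then puts at least $z_e+\eta/m$ on some edge $e$ of this cut. So $\mathrm{OPT}$ is at least the minimum of $\ell_e(z_e+\eta/m)$ over the cut, which is a positive rational of polynomial bit length.

*Proof of Lemma 3.3:* Scale the latencies so that $\lambda=1$. We divide each edge $e$ into $R$ unit *slots*. Slot $k$ has length $\lfloor n\ell_e(x_k)\rfloor/n$, where the sample points $x_1<\dots<x_R$ are specified below.

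Discard the slots of length greater than $1$, and merge the slots of $e$ that have equal length into a single edge. This gives at most $n+1$ parallel *copies* of $e$, whose capacities can be found by binary search.

An acyclic flow in the grid network is converted back by adding up the copies of each edge and multiplying by $r/R$. Suppose the longest copy of $e$ that carries flow has length $\beta$, and let $k$ be the last slot of that length. Then the converted load on $e$ is at most $kr/R$. To prove (b), it suffices to show that
$$\ell_e(kr/R)\le2(\beta+2/n),\tag{7}$$
since a path has fewer than $n$ edges.

For (a), suppose $\mathrm{OPT}<1$. Proposition 2.2(a) gives a feasible flow $f$ and a function $d^*:V\to[0,1]$ with $\Delta_ed^*\ge\ell_e(f_e)$ on all used edges. It suffices to route $R$ units using only slots with $f_e>0$ and $x_k\le f_e$, since $d^*$ supports any such flow.

*General instances.* Take $R=\lceil n2^Nr\rceil$ and $x_k=(k-1)r/R$. Scaling $f$ by $R/r$ and filling the slots in order proves (a). By (E2),
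$$\ell_e(kr/R)\le\ell_e(x_k)+1/n\le\beta+2/n,$$
which proves (7).

*Polynomials of degree at most $p$, where $p\ge1$.* Take $R=2mp$ and $x_k=kr/(R+m)$. Under the capacities $\lfloor f_e(R+m)/r\rfloor$, every $s$-$t$ cut has capacity at least $R$. So these capacities admit an acyclic flow of value $R$, and filling the slots in order proves (a). Since the coefficients are nonnegative,
$$\ell_e(kr/R)\le(1+m/R)^p\,\ell_e(x_k)\le2(\beta+1/n),$$
which proves (7). ■
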